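# Cover-free Families and the Size of Stable Reductions for Binary Markov Random Fields of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—To minimize a higher-order binary MRF with graph cuts, one first rewrites it as a quadratic function with new variables. Fix, Gruber, Boros and Zabih showed that the hypergraph of the terms lets several terms share a new variable. We ask how far such sharing can go. For energies of fixed degree $d$ on $n$ variables, and for two broad classes of reductions, the answer is governed by the size $\varphi$ of the largest cover-free subfamily of the hypergraph. We give a reduction with $n+O(\varphi)$ new variables and at most $n$ non-submodular terms. On every hypergraph, a reduction that keeps polynomials with negative coefficients submodular needs $\varphi$ new variables. Our main theorem allows arbitrary non-submodular terms and assumes only stability: on some open set of inputs, changing a coefficient by $\delta$ changes the reduced energy by at most $\lambda\delta$. On every hypergraph, such a reduction needs $\Omega(\varphi/(\lambda^2\log^d n))$ variables in total. For general polynomials of degree $d$, both classes (with $\lambda$ constant) therefore need $n^{\lceil d/2\rceil}$ variables up to logarithmic factors, whereas counting parameters gives only $n^{d/2}$. Some hypothesis is necessary: there are cubic hypergraphs on which an unstable reduction uses at most $\varphi^{0.9}$ variables for arbitrary real coefficients.

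## 1 Introduction

Graph cut methods operate on quadratic functions of binary variables, while many useful image priors have larger cliques. The usual bridge is a higher-order reduction, which adds new variables until the energy becomes quadratic. These variables become nodes of the flow network, so their number is a basic measure of a reduction.

Ishikawa's reduction (HOCR) [2] treats each term separately. Fix, Gruber, Boros and Zabih [1] view the terms as the edges of a hypergraph, and reduce together all the positive terms through a common variable. This leaves at most $n$ non-submodular terms. For $t$ terms of fixed degree, however, their bound on the number of new variables is still $n+O(t)$. They note that terms can be grouped in many other ways, which raises the question of what the best use of a given hypergraph would achieve.

The difficult half of this question is the lower bound. A new variable need not stand for a product of old ones, and its optimal value may depend on the whole image. Counting parameters shows only that about $\sqrt t$ variables are needed in total, which says nothing when $t\le n^2$.

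In this paper we answer the question for every hypergraph of fixed degree $d$, within two classes of reductions. Call a family of terms *cover-free* if no member lies in the union of two sets, each of which is another member or a single variable. Let $\varphi$ be the size of the largest cover-free family in the hypergraph. We show that $n+O(\varphi)$ new variables suffice, with the guarantees of [1] on non-submodular terms. The resulting total of $O(n+\varphi)$ variables is:

- optimal up to a constant factor among reductions that keep negative polynomials submodular;
- optimal up to a factor $O(\lambda^2\log^d n)$ among $\lambda$-*stable* reductions, whose output is a $\lambda$-Lipschitz function of the coefficients on some open set.

The second statement is our main result. It does not restrict the meaning of the new variables, the number or weight of non-submodular terms, or the running time. We also show that the two hypotheses cannot both be dropped. If large cancellations are allowed, polynomially fewer variables than terms can suffice, even when no two terms have more than one variable in common.

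| | New variables | Non-submodular terms | Non-submodular weight |
|---|---|---|---|
| HOCR [2] | $O(t)$ | $O(nk)$ | $O(d^2W)$ |
| Fix et al. [1] | $n+O(t)$ | $n$ | $O(dW)$ |
| Ours, §3 | $n+O(\varphi)$ | $n$ | $(d-1)W$ |
| Lower bound, §4 | $\varphi$ | any | any multiple of $W$ |
| Lower bound if $\lambda$-stable, §5 | $\Omega\big(\varphi/(\lambda^2\log^d n)\big)-n$ | any | any |

Fig. 1. Bounds for a hypergraph with $t$ terms of degree at most $d$ on $n$ variables, each with at most $k$ neighbors. $W$ is the total weight of the positive nonlinear terms, and $\varphi\le t$. Constants in the first column depend on $d$. Both lower bounds hold for each individual hypergraph.

Section 2 reviews earlier work. Section 3 presents our reduction, and sections 4 and 5 prove the lower bounds. Section 6 shows what can be done outside their hypotheses. Section 7 evaluates the bounds for dense and for local MRFs, and states what remains open.

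## 2 Related Work

### 2.1 Graph cuts and reductions

Fix $d\ge3$. Let $\mathcal H$ be a family of $t$ nonempty subsets of $V=\{1,\dots,n\}$, each of size at most $d$, where $n\ge 3$. Write $x_S=\prod_{i\in S}x_i$. A vector $a\in\mathbb R^{\mathcal H}$ defines the energy

$$f_a(x)=\sum_{S\in\mathcal H}a_Sx_S,\qquad x\in\{0,1\}^n .$$

A *quadratization* of $f_a$ with $m$ new variables is a quadratic polynomial $g$ such that

$$f_a(x)=\min_{y\in\{0,1\}^m}g(x,y)\quad\text{for all }x. \tag{1}$$

A *reduction* for $\mathcal H$ on a set $U\subseteq\mathbb R^{\mathcal H}$ assigns to each $a\in U$ a quadratization $g_a$, always on the same $m$ new variables. Some of them may be unused for a particular $a$.

A quadratic is submodular when no product of two distinct variables has a positive coefficient. It can then be minimized by one min cut. Otherwise QPBO gives a partial optimal labeling [3], [4].

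### 2.2 Reduction techniques

A negative term can be reduced with one new variable and only submodular terms [5], [6]. A positive term can be reduced with $O(d)$ new variables [2], and even with $O(\log d)$ [10]. Grouping terms by a common subset was introduced in [1], [9].

Rosenberg [7] replaces a product $uv$ by a new variable $w$ and adds a large multiple of

$$uv-2uw-2vw+3w. \tag{2}$$

This penalty is $0$ if $w=uv$ and at least $1$ otherwise. Anthony, Boros, Crama and Gruber [8] developed substitution into the method of *pairwise covers*, in which every term is the product of two monomials from a shared list. Our upper bound combines a variant of their covers with the first step of [1].

### 2.3 Lower bounds

A dimension count in [8] shows that some functions need $\Omega(2^{n/2})$ new variables, and that some functions of degree $d$ need $\Omega(n^{d/2})$. Pairwise covers give $O(n^{\lceil d/2\rceil})$. These bounds agree for even $d$ and differ by a factor $\sqrt n$ for odd $d$. There are also lower bounds for symmetric functions and single monomials [10], [11]. We know of no earlier lower bound that matches a construction on every hypergraph.

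### 2.4 Tools from other areas

Cover-free families, and their analysis through subsets that lie in only one member, go back at least to Erdős, Frankl and Füredi [12]. Section 4 uses the monotonicity of minimizers of submodular functions [13], which was applied to reductions in [14].

Section 5 uses Grothendieck's theorem [15] and the matrix Khintchine inequality [16]. Iterating the latter is an idea of Haagerup and Pisier [17]; see [18] for a general treatment. The outline of that proof resembles spectral lower bounds for locally decodable codes [19], and its diagonal rescaling is like that of [20].

Section 6 combines an inclusion-exclusion identity used in [21] with the degree-halving idea of Croot, Lev and Pach [22]. Dvir and Edelman [23] used that idea to construct low-rank approximations of matrices.

## 3 Cover-free Families and Groups of Terms

We begin with two ways to measure how much the terms of a hypergraph have in common.

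*Definition 3.1:* A family $\mathcal G$ is *cover-free* if no $S\in\mathcal G$ satisfies $S\subseteq T\cup T'$, where each of $T,T'$ is a singleton or a member of $\mathcal G\setminus\{S\}$. We allow $T=T'$. We write $\varphi=\varphi(\mathcal H)$ for the largest size of a cover-free subfamily of $\mathcal H$.

A family $\mathcal P$ of sets of size at least two is a *pairwise cover* of $\mathcal H$ if every $S\in\mathcal H$ equals $A\cup B$, where each of $A,B$ belongs to $\mathcal P$ or has size at most one.

Members of a cover-free family have at least three elements, and none contains another. A family of triples in which any two share at most one vertex is cover-free.

*Theorem 3.2:* Every pairwise cover of $\mathcal H$ has at least $\varphi$ members. With $2^{O(d)}t$ dictionary operations one can find a pairwise cover $\mathcal P$ with $|\mathcal P|\le4^d\varphi$, which is closed under taking subsets of size at least two.

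*Proof:* Let $\mathcal G$ be cover-free, and write $S\in\mathcal G$ as $A\cup B$ using a given cover. One of $A,B$ has size at least two and lies in no other member of $\mathcal G$. Different members give different sets, which proves the first claim.

For the second, let $\mathcal D$ initially consist of the sets of size at most one, and scan $\mathcal H$ in any order. If the current set $S$ is a union of two members of $\mathcal D$, do nothing. Otherwise *select* $S$ and add all its subsets to $\mathcal D$. Say that $S$ *owns* those subsets that were not already present. At the end, the members of $\mathcal D$ of size at least two form a pairwise cover $\mathcal P$. If $r$ sets were selected, then $|\mathcal P|\le2^dr$.

Color the selected sets in order of selection. Give $S$ a color different from those of the earlier sets that own a subset of $S$. There are fewer than $2^d$ such owners, so $2^d$ colors suffice. No subset of $S$ is owned by a later set.

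We claim that each color class is cover-free. Suppose that $S\subseteq T\cup T'$ violates this. Since $S$ was selected, it owns one of $S\cap T$ and $S\cap T'$, say the first. Then $T$ is not a singleton, so it is a selected set containing a set owned by $S$. Hence $T$ and $S$ have different colors, a contradiction. It follows that $r\le2^d\varphi$. □

### 3.1 Our method

Take $\mathcal D$ and $\mathcal P$ from this proof. Since $\mathcal D$ is closed under subsets, we can fix for each $S\in\mathcal H$ a partition $S=A\cup B$ into disjoint members of $\mathcal D$, one of which may be empty.

**Step 1.** Let $S_{>i}=\{j\in S:j>i\}$. Telescoping gives

$$x_S=x_{\max S}-\sum_{i\in S,\ i\ne\max S}(1-x_i)\,x_{S_{>i}}. \tag{3}$$

Introduce one variable $y_i$ for each $i\in V$. Then

$$x_iy_i-y_ix_{S_{>i}}\ \ge\ -(1-x_i)\,x_{S_{>i}}, \tag{4}$$

with equality when $y_i=1-x_i$. This is the first step of [1], written in closed form.

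**Step 2.** A *block* is a monomial $x_A$ with $A\in\mathcal D$, or the monomial obtained from it, for $A\ne\emptyset$, by replacing $x_{\min A}$ with $y_{\min A}$. Each $x_S=x_Ax_B$ is a product of two blocks. So is each $y_ix_{S_{>i}}$: if $i\in A$, it equals $(y_ix_{A_{>i}})\,x_{B_{>i}}$, and the case $i\in B$ is symmetric. Call these two blocks $b_{S,i}$ and $b'_{S,i}$.

For each block $b$ with at least two variables, introduce a variable $u_b$ and put $\pi_b=u_b\sum_{v\in b}(1-v)$. For the other blocks put $u_b=b$ and $\pi_b=0$. Define

$$\gamma(b,b')=-u_bu_{b'}+\pi_b+\pi_{b'}.$$

The quadratics that replace $-x_S$ and $x_S$ are

$$g_S^-=\gamma(x_A,x_B),\qquad g_S^+=x_{\max S}+\sum_{i\in S,\ i\neq\max S}\big(x_iy_i+\gamma(b_{S,i},b'_{S,i})\big).$$

With $a_S^\pm=\max(\pm a_S,0)$, the output is

$$g_a=\sum_{S\in\mathcal H}\big(a_S^+g_S^++a_S^-g_S^-\big). \tag{5}$$

*Theorem 3.3:* Equation (5) is a reduction on $\mathbb R^{\mathcal H}$ with at most $n+2\cdot4^d\varphi$ new variables and $O(d^2t)$ terms. It has at most $n$ non-submodular terms, of total weight at most $(d-1)W$, where $W=\sum_{|S|\ge2}a_S^+$. If $a\le0$, it is submodular and uses at most $4^d\varphi$ new variables. At every labeling, $|g_a-g_{a'}|\le d^2\|a-a'\|_1$.

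*Proof:* If $u_bu_{b'}=1$ but $bb'=0$, then $\pi_b+\pi_{b'}\ge1$. Hence $\gamma(b,b')\ge-bb'$, with equality when $u_b=b$ and $u_{b'}=b'$. By (3) and (4), $g_S^\pm\ge\pm x_S$. All these inequalities are tight at the single assignment $y_i=1-x_i$, $u_b=b$. This proves (1).

Each member of $\mathcal P$ gives two variables $u_b$, and $g_S^-$ uses only blocks of the form $x_A$. The only positive quadratic terms are the $x_iy_i$, and $g_S^+$ contains $|S|-1$ of them. Finally, $-1\le\gamma\le d$ for the pairs of blocks used, so $|g_S^\pm|\le1+(d-1)(d+1)=d^2$. The last claim follows from (5). □

## 4 A Lower Bound for Submodular Reductions

Suppose a reduction has non-submodular weight at most some multiple of $W$, as those of [1] and [2] do. On polynomials with negative coefficients its output is then submodular. We show that this alone forces $\varphi$ new variables.

*Theorem 4.1:* If $\mathcal G$ is cover-free, every submodular quadratization of $f=-\sum_{S\in\mathcal G}x_S$ has at least $|\mathcal G|$ new variables.

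*Proof:* Let $g$ be such a quadratization. Identify a labeling with the set of variables labeled $1$. Call a labeling $Z$ *optimal* if $g(Z)=f(Z\cap V)$. Call $X,X'\subseteq V$ a *modular pair* if $f(X)+f(X')=f(X\cap X')+f(X\cup X')$.

Let $Z,Z'$ be optimal labelings whose intersections with $V$ form a modular pair. Submodularity gives

$$g(Z\cap Z')+g(Z\cup Z')\le g(Z)+g(Z').$$

By (1) and modularity, the left side is also at least the right side. Thus $Z\cap Z'$ and $Z\cup Z'$ are optimal. Moreover, the difference of the two sides is the sum of the coefficients of the terms joining $Z\setminus Z'$ to $Z'\setminus Z$. These coefficients are nonpositive, so all are zero.

Taking $X=X'$ shows that there is a largest optimal labeling $z(X)$ with $z(X)\cap V=X$. Taking $X\subseteq X'$ shows that $z(X)\subseteq z(X')$. Therefore every modular pair has two properties:

(i) $z(X)\cap z(X')=z(X\cap X')$;

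(ii) every term of $g$ contained in $z(X)\cup z(X')$ is contained in $z(X)$ or in $z(X')$.

Fix $S\in\mathcal G$. Let $A_1,\dots,A_r$ be the subsets of $S$ that have size at most one or lie in another member of $\mathcal G$. No two of them have union $S$, and $f$ vanishes on the proper subsets of $S$. So any two form a modular pair. The list is also closed under intersection.

Put $Z_S=\bigcup_jz(A_j)$. Then $Z_S\subseteq z(S)$ and $Z_S\cap V=S$. Since $g$ is quadratic, (ii) shows that a term lies in $Z_S$ exactly when it lies in some $z(A_j)$. Applying inclusion-exclusion to each term, and then (i), gives

$$g(Z_S)=\sum_{\emptyset\ne J\subseteq\{1,\dots,r\}}(-1)^{|J|+1}f\Big(\bigcap_{j\in J}A_j\Big)=0.$$

But $g(z(S))=f(S)=-1$. Hence $z(S)\setminus Z_S$ contains a new variable $w_S$.

Now let $S'\ne S$ belong to $\mathcal G$. No third member lies in $S\cup S'$, so $S,S'$ is a modular pair. By (i), $z(S)\cap z(S')=z(S\cap S')\subseteq Z_S$. Thus $w_S\notin z(S')$, and so $w_S\ne w_{S'}$. □

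*Corollary 4.2:* For every $\mathcal H$ there is a nonempty open set of vectors $a$, with all entries negative, for which every submodular quadratization of $f_a$ has at least $\varphi$ new variables.

*Proof:* Assume $\varphi\ge1$ and let $m=\varphi-1$. Once we prescribe a minimizer $y(x)$ for every $x$, both (1) and submodularity are finite systems of linear equations and weak inequalities in $(a,g)$. The vectors $a$ that have a submodular quadratization with $m$ new variables therefore form a finite union of polyhedra, which is closed. By Theorem 4.1, its open complement contains a vector with entries in $\{0,-1\}$. So the complement meets the open negative orthant. □

## 5 Stable Reductions

Once non-submodular terms are allowed, the optimal values of the new variables need not be monotone in $x$, and the previous argument fails. We replace submodularity by a numerical condition.

*Definition 5.1:* Let $\lambda\ge1$. A reduction on $U$ is *$\lambda$-stable* if

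$$|g_a(x,y)-g_{a'}(x,y)|\le\lambda\|a-a'\|_1$$

for all $a,a'\in U$ and all labelings $(x,y)$.

The original energy satisfies this inequality with $\lambda=1$. Any method that applies a fixed gadget to each term is stable on each open orthant, with $\lambda$ depending only on $d$. The method of [1] is $O(d^2)$-stable on the positive orthant, where it is linear in $a$. Ours is $d^2$-stable everywhere.

Large coefficients do not in themselves prevent stability. On a bounded set $U$, substitution can use one fixed penalty constant, and it is then $1$-stable. This includes substitution along any pairwise cover.

*Theorem 5.2:* There is a constant $c_d>0$ such that, for every $\mathcal H$ of degree at most $d$, every $\lambda$-stable reduction on a nonempty open set $U\subseteq\mathbb R^{\mathcal H}$ satisfies

$$n+m\ \ge\ \frac{c_d\,\varphi(\mathcal H)}{\lambda^2\log^dn}.$$

The proof has three parts. Differentiating the reduction expresses each monomial as a bounded quadratic in the old and new variables. We add these quadratics with signs that depend on a random $x$, chosen so that the sum is large on average at the optimal labeling. On a cover-free family, however, the signs cancel almost as if they were independent. The sum can then be large only if there are many variables.

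We use two known results. Below, $\|\cdot\|$ is the spectral norm and $\preceq$ is the positive semidefinite order.

**Grothendieck's theorem**, in factorization form [15]. Suppose a real matrix $B$ satisfies $|\sigma^{\top}B\tau|\le\beta$ for all sign vectors $\sigma,\tau$. Then there are probability vectors $p,p'$ such that, for all real vectors $u,v$,

$$|u^{\top}Bv|\le2\beta\Big(\sum_ip_iu_i^2\Big)^{1/2}\Big(\sum_ip'_iv_i^2\Big)^{1/2}. \tag{6}$$

**The matrix Khintchine inequality** [16, Theorem 4.1.1]. For fixed $r_1\times r_2$ matrices $Y_v$ and independent uniform signs $\varepsilon_v$,

$$\mathbb E\Big\|\sum_v\varepsilon_vY_v\Big\|\le\sqrt{2\ln(r_1+r_2)}\ \max\Big\{\Big\|\sum_vY_v^{\top}Y_v\Big\|,\Big\|\sum_vY_vY_v^{\top}\Big\|\Big\}^{1/2}. \tag{7}$$

### 5.1 Differentiating a reduction

*Lemma 5.3:* Under the hypotheses of Theorem 5.2, there are a map $x\mapsto y(x)\in\{0,1\}^m$ and quadratics $Q_S$, $S\in\mathcal H$, such that $|Q_S|\le\lambda$ at every labeling and $Q_S(x,y(x))=x_S$ for every $x$.

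*Proof:* The map $a\mapsto g_a$ is Lipschitz, with values in the finite-dimensional space of quadratic functions on $\{0,1\}^{n+m}$. By Rademacher's theorem it is differentiable at some $a^*\in U$. Let $Q_S$ be its partial derivative there with respect to $a_S$. Stability gives $|Q_S|\le\lambda$.

Let $y(x)$ minimize $g_{a^*}(x,\cdot)$. For each $x$, the function $a\mapsto g_a(x,y(x))-f_a(x)$ is nonnegative on $U$ and zero at $a^*$. Its partial derivatives at $a^*$ therefore vanish, and they equal $Q_S(x,y(x))-x_S$. □

### 5.2 Cancellation on a cover-free family

Let $x$ be uniform on $\{0,1\}^n$. Put $\varepsilon_v=2x_v-1$ and $\chi_S=\prod_{v\in S}\varepsilon_v$. Call a family *$q$-partite* if $V$ can be colored with $q$ colors so that each member has exactly one vertex of each color.

*Lemma 5.4:* Let $\mathcal G$ be cover-free and $q$-partite, and let $A_S$, $S\in\mathcal G$, be symmetric $K\times K$ matrices. With $L=\sqrt{2\ln(2Kn^q)}$,

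$$\mathbb E\Big\|\sum_{S\in\mathcal G}\chi_SA_S\Big\|\le2(2L)^q\,\Big\|\sum_{S\in\mathcal G}A_S^2\Big\|^{1/2}.$$

*Proof:* Write $S=\{s_1,\dots,s_q\}$, where $s_l$ has color $l$, and let $[j]=\{1,\dots,j\}$. For $I\subseteq[q]$, put $S_I=\{s_l:l\in I\}$ and $e_{S,I}=\bigotimes_{l\in I}e_{s_l}$. Here $e_v$ is a standard basis vector of $\mathbb R^n$, and an empty product is $1$. For $0\le j\le q$ and $I\subseteq[j]$, define

$$M_{j,I}=\sum_{S\in\mathcal G}\varepsilon_{s_{j+1}}\cdots\varepsilon_{s_q}\;A_S\otimes e_{S,I}\,e_{S,[j]\setminus I}^{\top},\qquad \mu_j=\max_{I\subseteq[j]}\mathbb E\|M_{j,I}\|.$$

We must bound $\mu_0$.

Let $j<q$, and condition on the signs of all colors above $j+1$. Then $M_{j,I}=\sum_v\varepsilon_vY_v$, where $v$ runs over the vertices of color $j+1$ and the $Y_v$ are fixed. Up to zero rows and columns and reordering, stacking the $Y_v$ vertically gives $M_{j+1,I\cup\{j+1\}}$, and placing them side by side gives $M_{j+1,I}$. The squared norms of these two matrices are the two quantities in the maximum in (7). Bounding the maximum by a sum and taking expectations gives $\mu_j\le2L\mu_{j+1}$.

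It remains to bound the fixed matrices $M_{q,I}$. Because $\mathcal G$ is cover-free, for each $S$ at least one of $S_I$ and $S_{[q]\setminus I}$ lies in no other member. Write $M_{q,I}=M'+M''$, where $M'$ collects the sets $S$ for which $S_I$ has this property. Their vectors $e_{S,I}$ are orthonormal, so

$$M'^{\top}M'=\sum_{S\text{ in }M'}A_S^2\otimes e_{S,[q]\setminus I}\,e_{S,[q]\setminus I}^{\top}\ \preceq\ \Big(\sum_{S\in\mathcal G}A_S^2\Big)\otimes \mathrm{Id}.$$

For the remaining sets, the vectors $e_{S,[q]\setminus I}$ are orthonormal, and the same bound holds for $M''M''^{\top}$. Hence $\mu_q\le2\|\sum_SA_S^2\|^{1/2}$. □

### 5.3 Proof of Theorem 5.2

We may assume $n+m\le\varphi$, since otherwise the claim holds for a small enough $c_d$. Put $K=n+m+1$. Then $K\le n^d+1$.

Take a cover-free subfamily of size $\varphi$. At least $\varphi/d$ of its members have the same size $q$. Under a uniformly random coloring of $V$ with $q$ colors, each of these receives all $q$ colors with probability $q!/q^q\ge e^{-d}$. So $\mathcal H$ contains a $q$-partite cover-free family $\mathcal G$ of size $T\ge\varphi/(de^d)$.

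*Passing to matrices.* Take $Q_S$ and $y(x)$ from Lemma 5.3. Encode a labeling by the sign vector $\sigma=(1,\,2x-1,\,2y-1)\in\{\pm1\}^K$. Then

$$Q_S=\kappa_S+\sigma^{\top}B_S\sigma,$$

where $B_S$ is symmetric with zero diagonal and $\kappa_S$ is the mean of $Q_S$ over all labelings.

Since $|\kappa_S|\le\lambda$ and the quadratic form is even, $|\sigma^{\top}B_S\sigma|\le2\lambda$ for every sign vector. The form is affine in each coordinate, so the same bound holds on $[-1,1]^K$. For sign vectors $\sigma,\tau$, set $u=(\sigma+\tau)/2$ and $v=(\sigma-\tau)/2$. Then

$$|\sigma^{\top}B_S\tau|=|u^{\top}B_Su-v^{\top}B_Sv|\le4\lambda .$$

Apply (6), and let $P_S$ be the diagonal matrix with entries $(p_i+p'_i)/2$. It is nonnegative, it has trace $1$, and

$$-8\lambda P_S\preceq B_S\preceq8\lambda P_S. \tag{8}$$

*Rescaling.* Define

$$D=\sum_{S\in\mathcal G}P_S+\frac TK\,\mathrm{Id},\qquad A_S=D^{-1/2}B_SD^{-1/2},\qquad R_S=D^{-1}P_S .$$

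The matrices $D$ and $R_S$ are diagonal. They satisfy $\operatorname{tr}D=2T$, $\|R_S\|\le K/T$ and $\sum_SR_S\preceq \mathrm{Id}$.

By (8), $-8\lambda R_S\preceq A_S\preceq8\lambda R_S$. Thus $A_S=8\lambda R_S^{1/2}C_SR_S^{1/2}$ for some symmetric $C_S$ with $\|C_S\|\le1$. It follows that $A_S^2\preceq64\lambda^2\|R_S\|R_S$, and so

$$\Big\|\sum_{S\in\mathcal G}A_S^2\Big\|\le\frac{64\lambda^2K}{T}. \tag{9}$$

*Comparing two estimates.* Let $\sigma(x)$ encode $(x,y(x))$. We have $\sigma(x)^{\top}B_S\sigma(x)=x_S-\kappa_S$, while $\mathbb E\chi_S=0$ and $\mathbb E[\chi_Sx_S]=2^{-q}$. Therefore

$$\mathbb E\Big[\sigma(x)^{\top}\Big(\sum_{S\in\mathcal G}\chi_SB_S\Big)\sigma(x)\Big]=2^{-q}T .$$

On the other hand, every sign vector satisfies $\|D^{1/2}\sigma\|_2^2=\operatorname{tr}D=2T$. By Lemma 5.4 and (9), the same expectation is at most

$$2T\ \mathbb E\Big\|\sum_{S\in\mathcal G}\chi_SA_S\Big\|\le32\,T\,(2L)^q\lambda\sqrt{K/T}.$$

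Together these give $T\le1024\,(4L)^{2q}\lambda^2K$. Since $L^2=O(d\log n)$, $q\le d$ and $T\ge\varphi/(de^d)$, the theorem follows. □

*Corollary 5.5:* Fix $d$ and $\lambda\ge d^2$. For every $\mathcal H$, the least total number of variables in a $\lambda$-stable reduction on $\mathbb R^{\mathcal H}$ is $O(n+\varphi)$ and $\Omega(n+\varphi/\log^dn)$.

*Proof:* Combine Theorems 3.3 and 5.2. □

## 6 Reductions That Beat Every Pairwise Cover

One might expect a cover-free family to need one variable per term under any reduction at all. This is false by a polynomial factor, already in degree three.

*Theorem 6.1:* There are arbitrarily large families of $t$ triples, any two sharing at most one vertex, that have a reduction on all of $\mathbb R^{\mathcal H}$ with $n+m\le t^{0.9}$. For these families $\varphi=t$.

*Proof:* Take a ground set of size $10r$. The variables are $\xi_A$ and $\eta_B$ for subsets $A,B$ of size $4r$, and $\zeta_C$ for subsets $C$ of size $2r$. There is a term $\xi_A\eta_B\zeta_C$ for each ordered partition $(A,B,C)$ of the ground set. Any two parts determine the third, so two terms share at most one variable.

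For a subset $T$ of the ground set, put $Z_T=\sum_{C'\supseteq T}\zeta_{C'}$. This is zero when $|T|>2r$. For each term,

$$\zeta_C=\sum_{\alpha\subseteq A}\ \sum_{\beta\subseteq B}(-1)^{|\alpha|+|\beta|}Z_{\alpha\cup\beta}. \tag{10}$$

Indeed, the coefficient of $\zeta_{C'}$ on the right is the alternating sum over the subsets of $C'\cap(A\cup B)$. It is $1$ if $C'=C$ and $0$ otherwise.

In each nonzero summand of (10), either $|\beta|\le r$, or else $|\beta|>r$ and $|\alpha|\le r$. Define the linear forms

$$F_{A,\beta}=\sum_{\alpha\subseteq A}(-1)^{|\alpha|+|\beta|}Z_{\alpha\cup\beta},\qquad G_{B,\alpha}=\sum_{\beta\subseteq B,\ |\beta|>r}(-1)^{|\alpha|+|\beta|}Z_{\alpha\cup\beta}.$$

Then

$$\xi_A\eta_B\zeta_C=\eta_B\sum_{\beta\subseteq B,\ |\beta|\le r}\big(\xi_AF_{A,\beta}\big)+\xi_A\sum_{\alpha\subseteq A,\ |\alpha|\le r}\big(\eta_BG_{B,\alpha}\big). \tag{11}$$

Each product in parentheses is indexed by a set of size $4r$ and a disjoint set of size at most $r$. Over all terms, the number of these products is therefore at most

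$$2(r+1)\frac{(10r)!}{(4r)!\,r!\,(5r)!}\le2(r+1)\Big(\frac{10^{10}}{4^45^5}\Big)^r=2(r+1)\,12500^r .$$

Each product has the form $v\ell$, where $v$ is a variable and $\ell$ is an integer linear form with $|\ell|\le R=2^{14r}$. For each product, introduce bits $b_j$ and $c_j$ for $0\le j\le14r+1$. Use the penalty $(\ell+R-\sum_j2^jb_j)^2$, together with penalties (2) that enforce $c_j=vb_j$. When these vanish, $v\ell$ equals the linear expression $\sum_j2^jc_j-Rv$.

Let $\Pi$ be the sum of all the penalties. It is a nonnegative, integer-valued quadratic. For each labeling of the original variables, it vanishes at exactly one labeling of the new ones. Substituting the linear expressions in (11) gives a quadratic $Q_S$ for each term $S$, equal to that term wherever $\Pi=0$. Hence

$$g_a=\sum_Sa_SQ_S+M\Pi,\qquad M=2\sum_S|a_S|\max|Q_S|,$$

is a quadratization of $f_a$.

Since $n\le3\cdot2^{10r}$, the total number of variables is $O(r^2\,12500^r)$. The standard lower bound for multinomial coefficients gives

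$$t=\frac{(10r)!}{(4r)!\,(4r)!\,(2r)!}\ \ge\ \frac{1}{(10r+1)^2}\Big(\frac{10^{10}}{4^8\,2^2}\Big)^r\ \ge\ \frac{38146^r}{(10r+1)^2}.$$

As $38146^{0.9}>13000$, the claim holds for all large $r$. □

By Theorem 5.2, a reduction this small can be $\lambda$-stable on an open set only if $\lambda\ge t^{0.05-o(1)}$. So the large cancellations in (11) cannot be avoided.

Stable reductions can also beat pairwise covers, by a logarithmic factor. The logarithm in Theorem 5.2 therefore cannot be removed entirely.

*Theorem 6.2:* There are arbitrarily large cubic hypergraphs with a $1$-stable reduction on $(-1,1)^{\mathcal H}$ that has $n+m=O(\varphi/\log\varphi)$.

*Proof:* Take a variable $\xi_p$ for each $p\in\{0,1\}^r$, and a variable $\zeta_c$ for each coordinate $c$. For each edge $pp'$ of the $r$-cube, in direction $c$, include the term $\xi_p\xi_{p'}\zeta_c$. Two terms share at most one variable, so $\varphi=t=r2^{r-1}$.

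Write $\hat v=1-2v$ for a binary variable $v$. Define bits $w_p$ by $\hat w_p=\hat\xi_p\prod_{c:\,p_c=1}\hat\zeta_c$. Building the products one factor at a time, we can compute all of them with at most $2^{r+1}$ XOR gates. A gate $w=u\oplus v$ is enforced by the penalty $(u+v-w-2e)^2$, with one more bit $e$.

In the expansion of

$$\xi_p\xi_{p'}\zeta_c=\tfrac18(1-\hat\xi_p)(1-\hat\xi_{p'})(1-\hat\zeta_c),$$

replace $\hat\xi_p\hat\xi_{p'}\hat\zeta_c$ by $\hat w_p\hat w_{p'}$. The result is a quadratic $Q_S$ with $|Q_S|\le1$, equal to the term when all penalties vanish. Add $2t$ times the sum of the penalties to $\sum_Sa_SQ_S$. This is a $1$-stable reduction with $O(2^r)$ variables. □

## 7 Worst Case Performance

We finish by evaluating $\varphi$ in terms of the parameters used in [1]. Let $h=\lceil d/2\rceil$.

*Theorem 7.1:* Fix $d$, and let $d\le k+1\le n$. If each variable occurs in terms with at most $k$ others, then $\varphi=O(nk^{h-1})$. Some such hypergraphs, closed under taking nonempty subsets, have $\varphi=\Omega(nk^{h-1})$. The hypergraph of all terms of degree at most $d$ has $\varphi=\Theta(n^h)$.

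*Proof:* The subsets of terms with between $2$ and $h$ elements form a pairwise cover of size $O(nk^{h-1})$. Theorem 3.2 gives the upper bound.

For the lower bound, take $\lfloor n/(k+1)\rfloor$ disjoint groups of $k+1$ variables, with all terms of degree at most $d$ inside each group. In each group, greedily choose $d$-sets so that any two share fewer than $h$ elements. Each choice rules out $O(k^{d-h})$ of the $\binom{k+1}{d}$ candidates, so each group contributes $\Omega(k^h)$ sets. A singleton or another chosen set covers at most $h-1$ elements of a chosen set. Since $2(h-1)<d$, the chosen sets form a cover-free family.

The last claim is the case $k=n-1$. □

*Corollary 7.2:* Fix $d$. Every $\lambda$-stable reduction on a nonempty open set of polynomials of degree at most $d$ uses $\Omega\big(n^{\lceil d/2\rceil}/(\lambda^2\log^dn)\big)$ variables in total. Some polynomials of degree $d$ with negative coefficients need $\Omega(n^{\lceil d/2\rceil})$ new variables in every submodular quadratization.

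For cubic energies with constant $\lambda$, this raises the exponent in the lower bound from $3/2$ to $2$, which matches the pairwise covers of [8].

The examples in Theorem 7.1 are locally complete in the sense of [1], and have $t=\Theta(nk^{d-1})$ terms. On them, Theorem 3.3 replaces the bound $n+O(t)$ of [1] by $O(nk^{h-1})$, still with at most $n$ non-submodular terms. At the other extreme, on any hypergraph with $\varphi=\Omega(t)$, the total size achieved in [1] is already optimal in the two senses of section 1. This includes every cubic energy whose triples share at most one variable and make up a constant fraction of the terms.

These results have three limits. They concern fixed degree, since the constants grow at least exponentially with $d$. For a fixed small neighborhood, such as a $2\times2$ field of experts, $\varphi=O(n)$ and only constant factors are at stake. Finally, we have not determined the optimum for reductions that are neither stable nor submodular. Theorem 6.1 shows that it can be polynomially smaller than $\varphi$. Whether such reductions can handle all cubic polynomials with $n^{2-\epsilon}$ variables remains open.
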